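# Prime triclusters and n-clusters: how sparse can the densest pattern be?

Claude

*Autonomous unpublished manuscript*

**Abstract** Prime OAC-triclustering builds a cuboid from every triple of a ternary relation and keeps the cuboids whose density reaches a threshold. We ask how high this threshold can be, in terms of the density $\rho$ of the data, before the output may become empty. For dyadic data the threshold $\rho$ is always safe. For triadic data $\rho^4$ is safe, but for every $\varepsilon>0$ we construct contexts in which all prime triclusters have density below $\rho^{11/8-\varepsilon}$. For $n$-adic data the least safe exponent lies between $n^2/62-n$ and $2^n-n-1$. For large $n$ we obtain two tight results. First, the smallest fraction of missing tuples that can make all prime clusters almost empty has order $(\ln n)/n$. Second, for contexts with sides of large size $N$, the best density can be as low as $N^{-(1-o(1))n}$.

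**Keywords** Formal Concept Analysis · Triclustering · Prime operators · Density · Polyadic data · Sidorenko exponent

## 1 Introduction and related work

A pattern in binary data is usually expected to be denser than its surroundings. Formal concepts are completely dense, but there may be exponentially many of them. This has led to relaxations that produce at most one pattern per entry of the data. Object-attribute biclusters (Ignatov et al. 2012) do so for binary relations. Ignatov et al. (2015) extended them to ternary relations as prime OAC-triclusters and recommended the method after comparing five algorithms. Ignatov et al. (2017) defined the version for $n$-ary relations.

The method has one parameter, the density threshold $\rho_{min}$. Proposition 2 of Ignatov et al. (2015) states that for $\rho_{min}=0$ every triconcept lies in a prime tricluster, and their experiments indicate that coverage stays high for positive thresholds. The only general lower bound on density that we know of counts the full lines through the generating tuple (see Ignatov et al. 2017, Sect. 3.2, for the dyadic case). It tends to zero as the clusters grow.

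One might hope that some prime tricluster is always as dense as the whole context. A small example shows otherwise. Let $G=M=B=\mathbb Z_3$, and relate $(g,m,b)$ when $g+m+b\ne2$. The context has density $2/3$. The tricluster of a triple with sum $0$ is $\{g,g+1\}\times\{m,m+1\}\times\{b,b+1\}$, and for sum $1$ the signs are reversed. In both cases its density is $5/8<2/3$ (Table 1).

**Table 1** The prime tricluster generated by $(0,0,0)$

| $(m,b)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $g=0$ | × | × | × | |
| $g=1$ | × | | | × |

Related effects are known in extremal combinatorics, where a hypergraph may occur less often than it does in random data of the same density. The Sidorenko exponent measures this deficit (Nie and Spiro 2023; Lee 2025). Fox et al. (2020) determined it for the loose triangle. Conlon et al. (2023) showed that the Pasch configuration has a deficit, without an explicit exponent. The configuration behind prime triclusters is the Pasch configuration with one more edge, and we know of no earlier construction for it. Moreover, we have to bound the density of every cluster, for which a total count is insufficient.

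Our aim is to find out how far the guarantee at $\rho_{min}=0$ can be extended to positive thresholds. Writing $\rho$ for the density of the context, we prove the following.

1. **Safe thresholds.** Every $n$-adic context has a prime cluster of density at least $\rho^{2^n-n-1}$. For $n=2$ this exponent is optimal.
2. **Triadic contexts.** No exponent below $11/8$ is safe for $n=3$.
3. **Almost full contexts.** As $n\to\infty$, deleting a fraction of order $(\ln n)/n$ of the tuples can make all prime clusters almost empty. No fraction of smaller order can.
4. **Many dimensions.** The least safe exponent grows at least quadratically in $n$.

Several ingredients are classical. The first result is the box argument of Erdős (1964), written with conditionally independent copies as in Szegedy (2014). Restricting to a level set of a quadratic function goes back to Behrend (1946), and Ruzsa (1993) combined this idea with a quadratic equation. We also use the code of Hamming (1950) and a variant of the random ball partitions of Charikar et al. (1998). The constructions assembled from these tools are, to our knowledge, new.

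Section 2 gives the definitions, and Sect. 3 proves the safe thresholds. Sections 4–6 present the three constructions. Section 7 compares the bounds and translates them into the language of hypergraphs. The last section lists open problems.

## 2 Polyadic contexts and prime clusters

### 2.1 Prime operators and density

An *$n$-adic context*, $n\ge2$, is a tuple $\mathbb K=(X_1,\dots,X_n,I)$, where the $X_i$ are finite and $I$ is a nonempty subset of $X=X_1\times\dots\times X_n$. Its *density* is $\rho=|I|/|X|$. We write $x[i{:=}a]$ for the tuple $x$ with its $i$th entry replaced by $a$, and $x_{-i}$ for $x$ without that entry. An *$i$-line* consists of all tuples with a given $x_{-i}$.

**Definition 1** (Ignatov et al. 2015, 2017) The *prime cluster* generated by $x\in I$ is
$$T(x)=P_1(x)\times\dots\times P_n(x),\qquad P_i(x)=\{a\in X_i\mid x[i{:=}a]\in I\}.$$
Its *volume* is $|T(x)|$, its *mass* is $|I\cap T(x)|$, and its *density* $\rho(T(x))$ is the mass divided by the volume.

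For $n=3$ these are the prime OAC-triclusters.

**Definition 2** Put $\delta(\mathbb K)=\max_{x\in I}\rho(T(x))$. The *density exponent* $c_n$ is the infimum of all $c$ such that $\delta(\mathbb K)\ge\rho^c$ for every $n$-adic context.

The algorithm returns at least one cluster exactly when $\rho_{min}\le\delta(\mathbb K)$.

### 2.2 Removal of short lines

A cluster can be dense merely because it is small. The following standard lemma lets us exclude such clusters.

**Lemma 1** *Let $I_0\subseteq X$ have density $\rho_0>0$. There is $I\subseteq I_0$ with $|I|\ge|I_0|/2$ such that, in the context with relation $I$, we have $|P_i(x)|\ge\rho_0|X_i|/(2n)$ for all $x\in I$ and all $i$.*

*Proof* While some $i$-line contains at least one but fewer than $\rho_0|X_i|/(2n)$ remaining tuples, delete these tuples. Each line is emptied at most once, and there are $|X|/|X_i|$ lines in direction $i$. Hence at most $\rho_0|X|/2$ tuples are deleted. □

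## 3 Dense clusters that always exist: entropy method

**Theorem 1** *Let $\mathbb K$ be an $n$-adic context of density $\rho$.*

*(a) The geometric mean of $\rho(T(x))$ over $x\in I$ is at least $\rho^{2^n-n-1}$.*

*(b) $\delta(\mathbb K)\ge1-(1-\rho)\rho^{-n}$.*

*Proof* Let $x$ be uniform on $I$, let $H$ denote entropy in natural units, and put $D=\ln(1/\rho)$. Define
$$a_j=\ln|X_j|-H(x_j\mid x_{-j})=\ln|X_j|-\mathbb E\ln|P_j(x)|.$$
We have $H(x)=\ln|X|-D$ and $H(x_{-j})\le\ln|X|-\ln|X_j|$, so $a_j\le D$. Also
$$\mathbb E\ln|T(x)|=\ln|X|-\sum_ja_j.\tag{1}$$
Thus some cluster has volume at least $\rho^n|X|$. At most $(1-\rho)|X|$ of its cells lie outside $I$, which proves (b).

For (a), generate $y_1,\dots,y_n$ in turn. Given $x$ and $y_{<j}=(y_1,\dots,y_{j-1})$, draw $y_j$ from the conditional law of $x_j$ given $(x_{-j},y_{<j})$. Then $(x,y_{<j})$ and $(x[j{:=}y_j],y_{<j})$ have the same law. By induction on $j$, with probability one
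$$\{x_1,y_1\}\times\dots\times\{x_j,y_j\}\times\{x_{j+1}\}\times\dots\times\{x_n\}\subseteq I.$$
In particular, $y\in I\cap T(x)$. Put
$$b_j=\ln|X_j|-H(y_j\mid x,y_{<j})=\ln|X_j|-H(x_j\mid x_{-j},y_{<j}).$$
Symmetry of conditional mutual information and the chain rule give
$$b_j-a_j=H(y_{<j}\mid x_{-j})-H(y_{<j}\mid x)\le b_1+\dots+b_{j-1}.$$
Since $a_j\le D$, induction yields $b_1+\dots+b_{j-1}\le(2^{j-1}-1)D$. Finally,
$$\mathbb E\ln|I\cap T(x)|\ge H(y\mid x)=\ln|X|-\sum_jb_j.$$
Subtracting (1), we obtain
$$\mathbb E\ln\rho(T(x))\ge-\sum_{j=1}^n(2^{j-1}-1)D=-(2^n-n-1)D.\qquad\square$$

**Corollary 1** *We have $c_2=1$. For a triadic context and $0<\alpha\le1$, the prime triclusters of density at least $\rho^{4/\alpha}$ cover at least a fraction $1-\alpha$ of the triples.*

*Proof* Theorem 1 gives $c_2\le1$. The relation $\ne$ on an $N$-element set has $\rho=1-1/N$ and $\delta=1-(N-2)/(N-1)^2$. Hence $\ln\delta/\ln\rho\to1$ as $N\to\infty$. For the second claim, apply Markov's inequality to $-\ln\rho(T(x))$ and note that $x\in T(x)$. □

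## 4 Sparse triclusters: octonion construction

A tuple in a prime tricluster involves five triples of the relation: the generator, three of its neighbours, and the tuple itself. We impose eight equations on the triples, together with one scalar condition that costs almost no density. On these five triples the conditions will act like eleven equations.

### 4.1 Two quadratic expressions

The only fact we use about the octonions is that $\mathbb R^8$ carries a bilinear product with $|u\cdot v|=|u||v|$ for the Euclidean norm (see Baez 2002). For an orthogonal matrix $U$, put $u\circ v=u\cdot(Uv)$. This product is also bilinear and satisfies $|u\circ v|=|u||v|$. For $x,y,z\in\mathbb R^8$ define
$$Q(x,y,z)=x\circ y+x\circ z+y\circ z,\qquad q(x,y,z)=\langle x,y\rangle+\langle x,z\rangle+\langle y,z\rangle.$$
Square brackets around a statement denote its indicator. In this section $C$ denotes absolute constants, which may differ between occurrences.

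**Lemma 2** *For every $0<\eta\le1/2$ there is an orthogonal $U$ such that*
$$J:=\int_{[-1,1]^{24}}\big[\,|Q|\le\eta\,\big]\,e^{q/\eta}\,dx\,dy\,dz\le C\eta^{11}\ln(1/\eta).$$

*Proof* Substitute $u=x+y$ and $v=y+z$, keeping $y$. This preserves volume, all three vectors have norm below $6$, and
$$Q=u\circ v-y\circ y,\qquad q=\langle u,v\rangle-|y|^2.$$
For a unit vector $a$, let $\sigma(a)=a\circ a$, which is again a unit vector. Write $\hat u=u/|u|$.

Fix $u,y\ne0$. The map $v\mapsto u\circ v$ is $|u|$ times an isometry. Hence there is a unique $v_0$ with $u\circ v_0=y\circ y$, and $|Q|=|u||v-v_0|$. The admissible $v$ therefore fill a volume of at most $C\min(1,\eta/|u|)^8$. Furthermore,
$$\langle u,v_0\rangle=\frac{\langle u\circ u,\,u\circ v_0\rangle}{|u|^2}=|y|^2\langle\sigma(\hat u),\sigma(\hat y)\rangle.$$
When $|Q|\le\eta$ we have $\langle u,v-v_0\rangle\le\eta$, and so
$$q\le\eta-\tfrac12|y|^2\,|\sigma(\hat u)-\sigma(\hat y)|^2.$$
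Let $\Psi(\lambda)$ be the mean of $\exp(-\lambda|\sigma(a)-\sigma(b)|^2)$ over independent uniform unit vectors $a,b$. In polar coordinates,
$$J\le C\int_0^6\min(1,\eta/s)^8s^7\,ds\ \int_0^6\Psi\!\left(\frac{t^2}{2\eta}\right)t^7\,dt.\tag{2}$$
The first integral is at most $C\eta^8\ln(1/\eta)$.

To bound the second, choose $U$ uniformly from the orthogonal group. Fix $a,b$ at angle $\alpha\in(0,\pi)$ and condition on $Ua$. Then $\sigma(a)$ is fixed, while $Ub$ is uniform on a six-dimensional sphere of radius $\sin\alpha$. Left multiplication by $b$ is an isometry, so $\sigma(b)$ is also uniform on such a sphere. A ball of radius $\tau$ contains a fraction at most $C(\tau/\sin\alpha)^6$ of this sphere. Consequently,
$$\mathbb E_U\,e^{-\lambda|\sigma(a)-\sigma(b)|^2}=\int_0^\infty\Pr\big(|\sigma(a)-\sigma(b)|^2\le\xi/\lambda\big)e^{-\xi}\,d\xi\le\frac{C}{\lambda^3\sin^6\alpha}.$$
The angle between two uniform unit vectors in $\mathbb R^8$ has density proportional to $\sin^6\alpha$. Hence $\mathbb E_U\Psi(\lambda)\le C\lambda^{-3}$.

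The expectation of the second integral in (2) is thus at most $C\eta^3\int_0^6t\,dt$. Some $U$ attains at most this expectation. □

### 4.2 The triadic context

**Theorem 2** *For every $\varepsilon>0$ there are triadic contexts of arbitrarily small density $\rho$ in which every prime tricluster has density less than $\rho^{11/8-\varepsilon}$. Hence $11/8\le c_3\le4$.*

*Proof* Let $L\ge450$ and $r\ge1$ be integers. Put $\theta=25/L$ and $\eta=9\theta$, and take $U$ from Lemma 2. Let $\Lambda=\{0,1/k,\dots,(k-1)/k\}^8$.

The integrand of Lemma 2, extended by zero outside the closed cube, is bounded and upper semicontinuous. So the upper limit of its Riemann sums is at most $J$. We may therefore fix $k$ so large that
$$\sum_{x,y,z\in\Lambda-\Lambda}\big[\,|Q|\le\eta\,\big]e^{q/\eta}\le\kappa k^{24},\qquad\text{where }\kappa=CL^{-11}\ln L.\tag{3}$$

*Construction.* Let $G=M=B=\Lambda^r\times(\mathbb Z_L^8)^r$. Write their elements as $(g,s)$, $(m,t)$ and $(b,w)$, respectively. Consider the triples satisfying
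$$s_j+t_j+w_j+\big\lfloor Q(g_j,m_j,b_j)/\theta\big\rfloor=0\quad\text{in }\mathbb Z_L^8,\qquad j=1,\dots,r,\tag{4}$$
where the floor is taken coordinatewise. These triples have density exactly $L^{-8r}$.

The function $\varphi=\sum_jq(g_j,m_j,b_j)$ takes values in $[0,25r)$. Divide this range into $L$ intervals of length $\theta r$, and keep only the triples with $\varphi$ in the most populated interval. Apply Lemma 1 to obtain $I$. Then
$$\tfrac12L^{-8r-1}\le\rho\le L^{-8r},$$
and each side of each prime tricluster has at least $k^{8r}/(6L)$ elements.

*Mass of a tricluster.* Fix a generating triple $((g,s),(m,t),(b,w))\in I$. Let $((g',s'),(m',t'),(b',w'))\in I$ lie in its tricluster. Equation (4) holds for these two triples, and for the three triples obtained by replacing one entry of the generator with its primed counterpart. In particular, $s',t',w'$ are determined by $g',m',b'$.

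For a function $f$ of triples, put
$$\Delta f=f(g',m',b')-f(g',m,b)-f(g,m',b)-f(g,m,b')+2f(g,m,b).$$
Write $x=g'-g$, $y=m'-m$ and $z=b'-b$. By bilinearity, $\Delta$ sends $Q(g_j,m_j,b_j)$ to $Q(x_j,y_j,z_j)$, and likewise for $q$.

Take the same combination of the five instances of (4). The terms in $s,t,w$ cancel, so $\Delta\lfloor Q(g_j,m_j,b_j)/\theta\rfloor\equiv0\pmod L$. Each coordinate of this integer vector differs by less than $3$ from the corresponding coordinate of $Q(x_j,y_j,z_j)/\theta$. Since $|Q(x_j,y_j,z_j)|\le24$, each coordinate has absolute value below $24L/25+3<L$. The integer vector is therefore zero, and
$$|Q(x_j,y_j,z_j)|\le3\sqrt8\,\theta\le\eta\qquad\text{for all }j.\tag{5}$$
The five values of $\varphi$ lie in one interval of length $\theta r$, so
$$\sum_jq(x_j,y_j,z_j)=\Delta\varphi\ge-3\theta r\ge-\eta r.\tag{6}$$
The indicator of (5) and (6) is at most
$$e^r\prod_j\big[\,|Q(x_j,y_j,z_j)|\le\eta\,\big]e^{q(x_j,y_j,z_j)/\eta}.$$
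Summing and using (3), we find that the tricluster has mass at most
$$(e\kappa)^rk^{24r}.\tag{7}$$

*Density.* Dividing by the volume gives $\delta(\mathbb K)\le(6L)^3(e\kappa)^r$. For large $L$ and $r$ it follows that
$$\frac{\ln\delta(\mathbb K)}{\ln\rho}\ge\frac{r\,(11\ln L-\ln(C\ln L))-3\ln(6L)}{(8r+1)\ln L+\ln2}.$$
The right-hand side tends to $11/8$ as $L,r\to\infty$. The upper bound on $c_3$ follows from Theorem 1. □

Replacing every element by $\ell$ copies changes none of the densities. So the theorem also holds for contexts in which every triple belongs to a triconcept with all sides of size at least $\ell$.

## 5 Almost full contexts: Hamming code construction

When $n$ is large, a few missing tuples suffice to push every cluster out of the relation. We use the inequality of Hoeffding (1963): the sum of $f$ independent fair bits exceeds $f/2$ by at least $t$ with probability at most $e^{-2t^2/f}$, and the same bound holds for the lower tail.

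**Theorem 3** *Suppose that $20000(\ln n)/n\le\varepsilon\le1/2$. There is an $n$-adic context with all $X_i=\{0,1\}$ and density at least $1-\varepsilon$ in which every prime cluster has density at most $e^{-\varepsilon n/640}$.*

*Proof* Choose $r$ with $2/\varepsilon\le2^r<4/\varepsilon$. Let $k$ be the largest integer with $k\equiv3\pmod4$ and $k\le\varepsilon n/4$. Then $k\ge\varepsilon n/5\ge20$.

Take disjoint blocks of $k$ coordinates, one for each nonzero $\alpha\in\mathbb F_2^r$. The remaining coordinates play no role. Let $S_\alpha$ be the number of ones of $x$ in block $\alpha$, and put $u_\alpha=\lfloor S_\alpha/2\rfloor$. Call the block *balanced* if
$$|2u_\alpha+\tfrac12-\tfrac k2|\le k/20.$$
Since $|S_\alpha-2u_\alpha-\frac12|=\frac12\le k/40$, a block with $|S_\alpha-k/2|\le k/40$ is balanced. Conversely, a balanced block has $17k/40\le S_\alpha\le23k/40$.

Define $\chi(x)=\sum_\alpha u_\alpha\alpha\in\mathbb F_2^r$. Let $x\in I$ if all blocks are balanced and $\chi(x)\ne0$.

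*Density of the context.* Complementing a block replaces $u_\alpha$ by $(k-1)/2-u_\alpha$, which has the opposite parity. So for uniform $x$ the parities of the $u_\alpha$ are independent fair bits, and $\chi(x)$ is uniform. Hence
$$1-\rho\le2^{-r}+2^{r+1}e^{-k/800}\le\frac\varepsilon2+\frac8{\varepsilon n^5}\le\varepsilon.$$

*Density of a cluster.* Let $x\in I$ and consider the block $\alpha=\chi(x)$. Suppose first that $S_\alpha$ is even. Changing a zero of this block to a one preserves $u_\alpha$, so the resulting tuple is in $I$. Changing a one to a zero lowers $u_\alpha$ by $1$. This makes $\chi$ vanish, so the resulting tuple is not in $I$.

Thus, in $T(x)$, the ones of this block are fixed and its $f\ge17k/40$ zeros are free. For a tuple of $T(x)$ to lie in $I$, at most $6k/40$ of these zeros can become ones. This is at least $k/16$ below the mean $f/2$. Therefore
$$\rho(T(x))\le e^{-2(k/16)^2/f}\le e^{-k/128}\le e^{-\varepsilon n/640}.$$
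If $S_\alpha$ is odd, the same argument applies with zeros and ones exchanged. □

**Corollary 2** *Fix $0<\gamma<1$ and let $n\to\infty$. Every $n$-adic context with $1-\rho\le(1-\gamma)(\ln n)/n$ has a prime cluster of density $1-o(1)$. Some $n$-adic contexts with $1-\rho\le20000(\ln n)/n$ have no prime cluster of density above $n^{-31}$.*

*Proof* In the first case, $(1-\rho)\rho^{-n}\le(1+o(1))n^{-\gamma}\ln n$, so Theorem 1(b) applies. The second statement follows from Theorem 3. □

## 6 Large volume and small mass: ball carving construction

We now place the sum of the entries of each tuple near one of many spheres. Moving along a line forces a step towards the centre of the sphere. If many entries move at once, these steps add up and carry the tuple out of the relation. Let $h(\gamma)=-\gamma\log_2\gamma-(1-\gamma)\log_2(1-\gamma)$.

**Theorem 4** *Fix $n\ge2$ and $0<\gamma<1/2$, and put $\beta=1/(2\gamma^2\ln2)$. As $N\to\infty$ through powers of two, there are $n$-adic contexts with all $|X_i|=N$ and density at least $N^{-\beta/n-o(1)}$ in which every prime cluster has volume at least $N^{n-\beta-o(1)}$ and mass at most $N^{h(\gamma)n+o(1)}$.*

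*Proof* Let $N=2^d$, $X_i=\{-1,1\}^d$ and $S(x)=x_1+\dots+x_n\in\mathbb R^d$. Put
$$R=\gamma^2nd,\qquad w=d^{3/4},\qquad R'=R+d+w.$$
Let $B_i(x)$ be the closed ball of radius $\sqrt{R'}$ centred at $S(x)-x_i$. It depends only on the $i$-line through $x$.

Take a Poisson point process in $\mathbb R^d$ whose intensity $\lambda$ gives each such ball an expected number $1/n$ of points. Let $x\in I_0$ if the following conditions hold:

1. $|S(x)|^2\le nd+w$.
2. The union $B_1(x)\cup\dots\cup B_n(x)$ contains exactly one point $c(x)$ of the process.
3. This point lies in every $B_i(x)$, and $R-w\le|S(x)-c(x)|^2\le R$.

*Density and volume.* For uniform $x$, the quantity $|S(x)|^2$ is a sum of $d$ independent variables with mean $n$ and values in $[0,n^2]$. By Chebyshev's inequality, condition 1 holds for a fraction $1-o(1)$ of the tuples.

Fix $x$, and let $E$ be the set of positions of $c(x)$ permitted by condition 3. We claim that, for large $d$, it fills at least half of the ball of radius $\sqrt R$ around $S(x)$. Let $c$ be uniform in this ball and put $z=S(x)-c$. Then
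$$\Pr(|z|^2<R-w)=(1-w/R)^{d/2}=o(1).$$
Moreover, $|z-x_i|^2\le R+d-2\langle z,x_i\rangle$, so $c\in B_i(x)$ whenever $\langle z,x_i\rangle\ge-w/2$. By symmetry, $\mathbb E\langle z,x_i\rangle^2=\mathbb E|z|^2\le R$. The probability that $c$ misses some $B_i(x)$ is therefore at most $4nR/w^2=o(1)$. This proves the claim.

The union of the $n$ balls contains at most one point in expectation. Hence conditions 2 and 3 hold with probability at least
$$\frac{\lambda\operatorname{vol}(E)}e\ge\frac1{2en}\Big(\frac R{R'}\Big)^{d/2}\ge\frac1{2en}\exp\Big(-\frac{d+w}{2\gamma^2n}\Big)=N^{-\beta/n-o(1)}.$$
Fix an outcome of the process for which $I_0$ has at least its expected size, and apply Lemma 1 to obtain $I$. This gives the stated bounds on density and volume.

*Mass.* Let $x\in I$ and $y\in I\cap T(x)$. Put $z=S(x)-c(x)$ and $v_i=y_i-x_i$. The tuple $x[i{:=}y_i]$ lies in $I$ and has the same ball $B_i$ as $x$. That ball contains exactly one point of the process, so $c(x[i{:=}y_i])=c(x)$. Condition 3 for these two tuples gives
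$$|z+v_i|^2\le R\le|z|^2+w,\qquad\text{so}\qquad|v_i|^2\le w-2\langle z,v_i\rangle.$$
Sum over $i$ and use condition 1 for $x$ and $y$:
$$\sum_i|v_i|^2\le nw-2\langle z,S(y)-S(x)\rangle\le nw+4\sqrt{R(nd+w)}=(4\gamma+o(1))nd.$$
The left-hand side is four times the Hamming distance between $x$ and $y$ in $\{-1,1\}^{nd}$. So $y$ lies in a Hamming ball of radius $(\gamma+o(1))nd$ around $x$. Such a ball has at most $2^{(h(\gamma)+o(1))nd}$ points. □

**Corollary 3** *(a) For all $n\ge2$ we have $c_n\ge n^2/62-n$.*

*(b) Given $\varepsilon>0$, let $n$ be sufficiently large, and then let $N$ be a sufficiently large power of two. There is an $n$-adic context with sides of size $N$, density at least $N^{-\varepsilon}$, and $\delta(\mathbb K)\le N^{-(1-\varepsilon)n}$.*

*Proof* The contexts of Theorem 4 satisfy
$$N^{-c_n\beta/n-o(1)}\le\delta(\mathbb K)\le N^{-(1-h(\gamma))n+\beta+o(1)}.$$
Hence $c_n\ge(1-h(\gamma))n^2/\beta-n$. For $\gamma=1/4$, the coefficient of $n^2$ is $0.01635\ldots>1/62$. For (b), choose $\gamma$ with $h(\gamma)<\varepsilon/2$ and take $n>2\beta/\varepsilon$. □

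Every cluster contains its generator, so $\delta(\mathbb K)\ge N^{-n}$ always holds. The exponent in (b) is thus asymptotically optimal.

## 7 Discussion of the results

Table 2 compares what can be guaranteed with what the constructions achieve.

**Table 2** Density of the best prime cluster

| Setting | Every context | Some contexts |
|---|---|---|
| $n=2$ | $\delta\ge\rho$ | $\delta\le\rho^{1-o(1)}$ |
| $n=3$ | $\delta\ge\rho^4$ | $\delta\le\rho^{11/8-o(1)}$ |
| Fixed $n$ | $\delta\ge\rho^{2^n-n-1}$ | $\delta\le\rho^{n^2/62-n}$ |
| Almost full, $n\to\infty$ | $\delta\to1$ if $1-\rho=o(\ln n/n)$ | $\delta\to0$ with $1-\rho=O(\ln n/n)$ |
| Sides $N\to\infty$, then $n\to\infty$ | $\delta\ge N^{-n}$ | $\delta\le N^{-(1-o(1))n}$ |

The density of the context is a natural choice for $\rho_{min}$. It is safe for biclustering, but from three dimensions on it can leave the output empty. These are worst-case statements about large constructed contexts, and they do not contradict the experiments of Ignatov et al. (2015).

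The constructions also bear on a problem of Nie and Spiro (2023), who ask for bounds on Sidorenko exponents. Let $F_n$ be the $n$-uniform hypergraph on vertices $x_1,y_1,\dots,x_n,y_n$ with the $n+2$ edges $x$, $x[1{:=}y_1],\dots,x[n{:=}y_n]$ and $y$. Following Lee (2025), let $s(F_n)$ be the supremum of $\ln t/\ln p$ over nonempty host hypergraphs, where $t$ and $p$ are the homomorphism densities of $F_n$ and of a single edge. Random hosts give only $s(F_n)\ge n+2$.

**Proposition 1** *We have $s(F_3)\ge43/8$, and $s(F_n)\ge n^2/62$ for all $n\ge2$.*

*Proof* Regard a context as an $n$-partite hypergraph. A homomorphism from $F_n$ sends $x_1,\dots,x_n$ to different parts, and it sends $y_i$ to the part of $x_i$. The number of homomorphisms is therefore $n!\sum_{x\in I}|I\cap T(x)|$.

In the contexts of Theorem 2, bound (7) gives $t=O(L^{-32r}(e\kappa)^r)$, while $p=\Omega(L^{-8r-1})$. Letting $L,r\to\infty$ yields the exponent $(32+11)/8$. In the contexts of Theorem 4, $t\le N^{-(1-h(\gamma))n+o(1)}$ and $p\ge N^{-\beta/n-o(1)}$. Take $\gamma=1/4$. □

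## 8 Conclusion

We have bounded the thresholds at which prime clustering is guaranteed to return a pattern. The optimal exponent is $1$ for dyadic data, exceeds $1$ for triadic data, and grows at least quadratically with the arity. For large arity, we determined the order of the missing fraction at which the method can fail completely, and the asymptotic exponent of the worst density in terms of the side length. We have not determined $c_n$ for any $n\ge3$.

The following problems remain open:

- finding $c_3$ within the interval $[11/8,4]$,
- deciding whether $c_n$ is bounded by a polynomial in $n$,
- finding the best constant in Corollary 2,
- obtaining analogous bounds for box OAC-triclusters.
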